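# Near-Minimax Convex Estimation of Single-Index Quantile Factor Models with Any Number of Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quantile factor model of Xu and Fan (2025), each of $r$ latent factors has a loading that is an unknown function of its own linear index of $d$ characteristics. We determine, up to logarithmic factors, the minimax mean squared error for the quantile surfaces of this model, and we attain it by convex optimization. With $N$ assets, $T$ periods and surfaces in a fixed Hölder ball of order $s>1$, the rate is
$$\min\Big\{\frac rN+\Big(\frac r{NT}\Big)^{2s/(2s+1)},\ N^{-2s/(2s+d)}\Big\}$$
for every $r$. We take $d$ fixed, $T$ at most polynomial in $N$, and assets independent given the factors. The errors have martingale-difference quantile scores and densities bounded above and below near zero. Accuracy is measured on a bounded region around which the characteristics have densities bounded above and below. The characteristics may be arbitrarily persistent.

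The estimator is a local Hermite-sieve quantile regression with a nuclear-norm penalty in which each factor contributes rank one. It uses neither $r$ nor $s$, and needs no normalization, factor strength or separation of the indices. For a fixed model with distinct indices, non-polynomial links and non-vanishing factors, an eigendecomposition then recovers $r$, each index and each factor without rotation.

*Keywords:* quantile latent factor, single-index model, minimax rate, nuclear norm, Hermite sieve

## 1 Introduction

Factor models whose loadings are functions of observed characteristics are a standard tool for large panels of returns (Connor and Linton 2007; Fan, Liao and Wang 2016; Kelly, Pruitt and Su 2019). Xu and Fan (2025) proposed a quantile version, the QCF model. In period $t$, the $\tau$-quantile of the return of an asset with characteristics $x\in\mathbb R^d$ is
$$Q_t(x)=\sum_{k=1}^r f_{t(k)}\,\lambda_k(x'\theta_k),\qquad t=1,\dots,T. \tag{1}$$
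The factors $f_{t(k)}$, the links $\lambda_k$ and the unit vectors $\theta_k$ are unknown.

The model is attractive for two reasons. Each link has one argument, so one hopes for one-dimensional rates. Also, a Hermite expansion makes (1) linear in an enlarged coefficient vector, so it can be fitted without a nonconvex search.

These two aims pull against each other. With degrees below $m$, the enlarged vector has order $m^d$ entries. Xu and Fan bound the squared error of their loading coefficients by $m^{3d/2}/(NT)$, for $T=O(N)$ and $m$ growing more slowly than $N^{1/(9d)}$. They also require orthonormal factors and orthogonal loading coefficients. This is a real restriction, because a rotation of single-index loadings is generally not single-index. What the model saves in accuracy, and whether a convex method can obtain the saving, is left open.

This paper answers both questions up to logarithms. Put
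$$\delta_{NT}^2(r):=\min\Big\{\frac rN+\Big(\frac r{NT}\Big)^{2s/(2s+1)},\ N^{-2s/(2s+d)}\Big\}. \tag{2}$$
Let the surfaces $Q_t$ lie in a fixed Hölder ball of order $s>1$, let $d$ be fixed, and let $T$ be at most a power of $N$. We construct an estimator from semidefinite programs whose mean squared error on a bounded region is $O\{(\log N)^{d+5}\delta_{NT}^2(r)\}$, simultaneously for all $r$. No estimator improves on the order $\delta_{NT}^2(r)/\log N$.

The sampling assumptions are independence across assets given the factors, martingale-difference quantile scores, and local upper and lower bounds on the densities of characteristics and errors. No mixing, stationarity or moment condition is imposed.

In (2), $r/N$ is the cost of the factors, and the next term is the cost of $r$ univariate functions estimated from all $NT$ observations. The dimension enters only through the last term, the rate of unstructured regression within a period. The same estimator attains that rate when the surfaces are smooth but (1) fails.

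The main device is a rearrangement of the Hermite coefficients. We split the index tensor between the rows and columns of a matrix, attach time to the rows, and attach the polynomial degree to the columns. Each term of (1) then has rank one. The matrix is large, but we show that sampling noise acts on it, up to logarithms, as it would on a matrix with $T$ rows and $\sqrt m$ columns.

The paper relates to three strands of literature. The first is quantile factor analysis (Chen, Dolado and Gonzalo 2021). Ma, Linton and Gao (2021) and Chen, Dolado, Gonzalo and Pan (2023) use additive loadings of time-invariant characteristics, so their directions are known. Xu and Fan (2025), building on Dong and Tu (2024), are the closest to us, and we keep their Hermite linearization.

The second is nuclear-norm estimation of panels (Chen 2022; Belloni et al. 2023). Beney and Filipović (2026) allow loadings in a reproducing kernel Hilbert space and obtain, under different assumptions, a squared error of order $N^{-1/2}$. These penalties exploit low rank over time but not the index structure. Proposition 3.1 shows that estimators with a representer form cannot escape the dimension in model (1).

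The third concerns a single regression function, without latent factors. Univariate rates are classical for methods that search or aggregate over directions (Chen 1991; Gaïffas and Lecué 2007). Approaches based on thresholding or convex penalties include ridgelets (Candès 2003), convex neural networks (Bach 2017) and trace penalties on Hermite coefficients (Follain and Bach 2023). The idea of penalizing a balanced flattening of a tensor is due to Mu et al. (2014), and Chen and Chi (2014) use Hankel matrices in a similar way. To our knowledge, the joint flattening in time, direction and degree, its analysis at growing degree, and the rate (2) are new.

Section 2 presents the model and the estimator. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $A^+$ for the pseudoinverse. The standard normal density in any dimension is $\phi$, and $h_k$ are the orthonormal Hermite polynomials. For a multi-index $\mathbf p$, let $\mathcal H_{\mathbf p}(u):=\prod_j h_{p_j}(u_j)$. Factorials, powers and binomial coefficients of multi-indices are coordinatewise products. The check function is $\rho_\tau(v):=v(\tau-1\{v<0\})$, and $L:=\log(NT)$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $T$. Except in Theorem 3.3, they do not depend on $r$ or $Q$ either.

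## 2 Methodology

### 2.1 Model

Fix $\tau\in(0,1)$ and $d\ge2$. We observe $(y_{it},x_{it})$ for $i\le N$ and $t\le T$, with $N\ge4$, and write
$$y_{it}=Q_t(x_{it})+\epsilon_{it}.$$
The factors are treated as parameters. If they are random, all statements are conditional on their path.

Fix $s>1$ and $B>0$. Let $\mathcal Q_\infty$ be the set of $Q=(Q_1,\dots,Q_T)$ such that each $Q_t$ has Hölder norm of order $s$ at most $B$ on $\mathbb R^d$. The norm includes the supremum norm. For finite $r\ge1$, let $\mathcal Q_r$ consist of those $Q\in\mathcal Q_\infty$ that have the form (1) for some bounded measurable links.

Only the sums $Q_t$ are subject to a uniform bound. The individual terms may be large and nearly cancel, the directions may be arbitrarily close, and the factors may be weak or collinear. In particular, a model with $r_0$ factors and additive loadings has the form (1) with $r=r_0d$.

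Let $\mathcal X$ be a nonempty bounded open set, and let $\mathcal X^+$ be the set of points within distance one of it. The margin of one is a choice of units. The loss is
$$\|\widehat Q-Q\|_{\mathcal X}^2:=\frac1T\sum_{t=1}^T\int_{\mathcal X}(\widehat Q_t-Q_t)^2\,dx .$$

### 2.2 Model Identification

The surfaces $Q_t$ are conditional quantiles, so estimating them requires no normalization. We instead express (1) as a rank restriction.

Let $D_\ell:=\binom{\ell+d-1}{d-1}$, and define vectors in $\mathbb R^{D_\ell}$ by
$$H_\ell(u):=(\mathcal H_{\mathbf p}(u))_{|\mathbf p|=\ell},\qquad v_\ell(\theta):=\big(\sqrt{\ell!/\mathbf p!}\;\theta^{\mathbf p}\big)_{|\mathbf p|=\ell}.$$
The addition formula used by Xu and Fan is $h_\ell(\theta'u)=v_\ell(\theta)'H_\ell(u)$ for $\|\theta\|=1$.

For $\gamma\in\mathbb R^{D_\ell}$ and $0\le a\le\ell$, the classical catalecticant matrix $\mathrm{Cat}_a(\gamma)$ has entries
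$$\mathrm{Cat}_a(\gamma)_{\mathbf p,\mathbf q}:=\Big\{\binom{\mathbf p+\mathbf q}{\mathbf p}\Big/\binom\ell a\Big\}^{1/2}\gamma_{\mathbf p+\mathbf q},\qquad |\mathbf p|=a,\quad |\mathbf q|=\ell-a .$$
Vandermonde's identity and direct substitution give
$$\|\mathrm{Cat}_a(\gamma)\|_F=\|\gamma\|,\qquad \mathrm{Cat}_a(v_\ell(\theta))=v_a(\theta)v_{\ell-a}(\theta)' . \tag{3}$$

Take $m=2^{J+1}$. Let $H(u)$ stack $H_0(u),\dots,H_{m-1}(u)$, and partition a coefficient vector $\psi$ conformably into parts $\psi^{(\ell)}$. Group the degrees into blocks:
$$\mathcal L_0:=\{0,1\},\quad a_0:=0;\qquad \mathcal L_j:=\{2^j,\dots,2^{j+1}-1\},\quad a_j:=2^{j-1}\quad(1\le j\le J).$$
Let $M_j(\psi)$ place the matrices $\mathrm{Cat}_{a_j}(\psi^{(\ell)})$, $\ell\in\mathcal L_j$, side by side. For $\Psi=(\psi_1,\dots,\psi_T)$, let $M_j(\Psi)$ stack $M_j(\psi_1),\dots,M_j(\psi_T)$ vertically. By (3), $\sum_j\|M_j(\Psi)\|_F^2=\|\Psi\|_F^2$.

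Suppose that $\Psi$ holds the Hermite coefficients of surfaces of the form (1), and let $b_{k,\ell}$ be the coefficients of $\lambda_k$. With $f_{(k)}:=(f_{1(k)},\dots,f_{T(k)})'$,
$$M_j(\Psi)=\sum_{k=1}^r\big(f_{(k)}\otimes v_{a_j}(\theta_k)\big)\,\big[\,b_{k,\ell}\,v_{\ell-a_j}(\theta_k)'\,\big]_{\ell\in\mathcal L_j}. \tag{4}$$
Hence $\operatorname{rank}M_j(\Psi)\le r$ for every $j$.

### 2.3 Estimation

We apply the expansion locally, with a bandwidth that shrinks only logarithmically. Put
$$R:=2\sqrt L,\qquad \mathbb B:=\{u:\|u\|\le R\},\qquad w(u):=e^{-\|u\|^2/2}1\{u\in\mathbb B\}.$$
Partition $\mathcal X$ into $O(R^d)$ cells, each within distance $1/R$ of a centre $x_0\in\mathcal X$. For a given cell write $u_{it}:=R(x_{it}-x_0)$ and $w_{it}:=w(u_{it})$. The penalty is
$$\Omega(\Psi):=\sum_{j=0}^J\mu_j\|M_j(\Psi)\|_*,\qquad \mu_j:=L^2\Big(\frac{T+2^{j/2}}{NT^2}\Big)^{1/2}.$$

Let $\mathcal G_m\subset\mathbb B$ be an $R/(2m^2)$-net of $\mathbb B$ with $O(m^{2d})$ points. Fix also a $C^\infty$ probability density $\chi_0$ that is positive on an open ball $\mathcal X_0\subset\mathcal X$ and zero elsewhere.

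**Algorithm 1.**

**Step 1 (convex fit).** For each power of two $m\in[2,N]$ and each cell, let $\widehat\Psi$ minimize
$$\mathcal S(\Psi):=\frac1{NT}\sum_{i\le N/2}\sum_{t=1}^Tw_{it}\,\rho_\tau\big(y_{it}-\psi_t'H(u_{it})\big)+\frac1T\sum_{t=1}^T\int_{\mathbb B^c}(\psi_t'H)^2\phi+\Omega(\Psi)$$
subject to $|\psi_t'H(u)|\le2B$ for all $t$ and all $u\in\mathcal G_m$. On the cell, set $\widehat Q^{(m)}_t(x):=\widehat\psi_t'H(R(x-x_0))$.

**Step 2 (choice of degree).** Let $\widehat Q$ be the candidate $\widehat Q^{(m)}$ that minimizes
$$\sum_{i>N/2}\sum_{t=1}^T1\{x_{it}\in\mathcal X\}\,\rho_\tau\big(y_{it}-\widehat Q_t^{(m)}(x_{it})\big).$$

**Step 3 (indices and factors, optional).** Take an integer $a\ge r$ and a vector $z\in\mathbb R^d$, and put $\chi(x):=\chi_0(x)e^{z'x}$.

- Let $\widehat\gamma_t\in\mathbb R^{D_{2a}}$ have entries $\sqrt{(2a)!/\mathbf p!}\int\widehat Q_t\,\partial^{\mathbf p}\chi$. Form $\widehat W:=T^{-1/2}[\mathrm{Cat}_a(\widehat\gamma_1),\dots,\mathrm{Cat}_a(\widehat\gamma_T)]$.
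- Let $\widehat r$ count the singular values of $\widehat W$ above $1/\log N$, and let $\widehat U$ hold the corresponding left singular vectors.
- Let $S_j$ be the linear map taking $\gamma\in\mathbb R^{D_a}$ to the transposed $j$th row of $\mathrm{Cat}_1(\gamma)$. Put $\widehat E_j:=(S_1\widehat U)^+S_j\widehat U$, and let $\widehat P$ be an eigenvector matrix of $\sum_jz_j\widehat E_j$. Define $\widehat\theta_k$ by scaling $((\widehat P^{-1}\widehat E_j\widehat P)_{kk})_{j\le d}$ to unit length.
- Regress each $\widehat\gamma_t$ on $v_{2a}(\widehat\theta_1),\dots,v_{2a}(\widehat\theta_{\widehat r})$. Scale the $k$th coefficient series to unit mean square to obtain $\widehat f_{(k)}$.
- For each $x$, regress the series $\widehat Q_t(x)$ on the estimated factors to obtain loadings $\widehat\Lambda_k(x)$.

### 2.4 Practical Implementation

**Inputs.** Steps 1 and 2 use only $\mathcal X$ and the bound $B$. They do not use $r$, $s$ or any density.

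**Computation.** The check loss is piecewise linear and the nuclear norm is semidefinite representable. The integral in $\mathcal S$ is a convex quadratic form: it is the ridge penalty of Xu and Fan, restricted to the region where data receive no weight. Step 1 therefore consists of $O(L^{d/2+1})$ semidefinite programs. Their size is polynomial in $T$ and $N^d$ and does not depend on $r$. We do not claim that the procedure is practical for large $d$.

**The constraint.** By Kellogg's (1928) inequality, $\|\nabla q\|\le m^2R^{-1}\sup_{\mathbb B}|q|$ on $\mathbb B$ for polynomials $q$ of degree at most $m$. Every feasible $\Psi$ therefore satisfies
$$\sup_{u\in\mathbb B}|\psi_t'H(u)|\le4B. \tag{5}$$

## 3 Asymptotic Theory

### 3.1 Assumptions

Below, $c_0,\dots,c_5$ are arbitrary fixed positive constants.

**Assumption 3.1.**

(i) The histories $\{(y_{it},x_{it})\}_{t\le T}$ are independent across $i$.

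(ii) Each $x_{it}$ has a density on $\mathcal X^+$ with values in $[c_1,c_2]$.

(iii) $1\le T\le N^{c_0}$.

**Assumption 3.2.** On the event $x_{it}\in\mathcal X^+$:

(i) $P(\epsilon_{it}<0\mid x_{i1},\dots,x_{it},y_{i1},\dots,y_{i,t-1})=\tau$.

(ii) Given $x_{it}$, the error $\epsilon_{it}$ has a density on $[-c_5,c_5]$ with values in $[c_3,c_4]$.

Assumption 3.1 places no restriction on the dependence of an asset's characteristics over time. They may be constant, or may respond to the asset's past returns. Assumption 3.2(i) is a martingale-difference condition of the kind used by Xu and Fan. The error densities need not be smooth and may vary with $i$, $t$ and $x$.

Nothing is assumed outside $\mathcal X^+$, so the characteristics may have heavy tails. For the same reason, links may be cut off outside a bounded interval. Any model (1) with fixed $r$, bounded factors and fixed locally $s$-Hölder links is therefore covered for a suitable $B$. This includes polynomial links.

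### 3.2 Asymptotic Properties

The first result bounds the error of the convex estimator. We set $\delta^2_{NT}(\infty):=N^{-2s/(2s+d)}$.

**Theorem 3.1.** Suppose that $s>1$ and Assumptions 3.1 and 3.2 hold. There is a constant $C$, depending only on $(d,s,\tau,B,\mathcal X,c_0,\dots,c_5)$, such that for every $r\in\{1,2,\dots,\infty\}$ and every $Q\in\mathcal Q_r$,
$$E\|\widehat Q-Q\|_{\mathcal X}^2\le C\,L^{d+5}\,\delta_{NT}^2(r).$$

The next theorem shows that only the logarithmic factor can be improved. It holds for each exogenous design, whether the characteristics are redrawn every period or never change.

**Theorem 3.2.** Let the characteristics have any joint law not depending on $Q$. Let the errors be independent of them, and i.i.d. normal with unit variance and $\tau$-quantile zero. There is $c>0$, depending only on $(d,s,B,\mathcal X)$, such that for all $N\ge4$, $T\ge1$ and $r\in\{1,2,\dots,\infty\}$,
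$$\inf_{\widetilde Q}\ \sup_{Q\in\mathcal Q_r}E\|\widetilde Q-Q\|_{\mathcal X}^2\ge c\,L^{-1}\delta_{NT}^2(r),$$
where the infimum is over all estimators.

Ignoring logarithms, the two theorems have the following consequences.

- For fixed $r$, the rate is $N^{-1}+(NT)^{-2s/(2s+1)}$, with exponents free of $d$.
- For fixed $r$ and $T\ge N^{1/(2s)}$, the rate is $N^{-1}$, as if the loadings were known. A single cross-section allows only $N^{-2s/(2s+1)}$.
- Model (1) improves on unstructured regression exactly when $r$ is of smaller order than $N^{(d-1)/(2s+d)}\min\{T,N^{1/(2s+d)}\}$.

The form of the penalty matters. The following bound adapts the dimension argument of Barron (1993).

**Proposition 3.1.** In the setting of Theorem 3.2, suppose that $\widetilde Q_1,\dots,\widetilde Q_T$ lie in a linear space of dimension at most $NT$ determined by the characteristics alone. Then
$$\sup_{Q\in\mathcal Q_1}E\|\widetilde Q-Q\|^2_{\mathcal X}\ge c\,(NT)^{-2s/d}.$$

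For a given sieve or kernel, this covers ridge-penalized sieve regression followed by principal components, that is, Steps 1 and 2 of Xu and Fan (2025). It also covers the estimator of Beney and Filipović (2026). It does not cover the final refit of Xu and Fan along estimated indices.

We turn to the individual components. These need identifying conditions, but not orthogonality. The eigenvalue method in Step 3 is classical (Roy and Kailath 1989; Leurgans, Ross and Abel 1993), as is the use of derivative tensors to separate ridge functions (see, e.g., Dreesen, Ishteva and Schoukens 2015). Theorem 3.1 supplies an input whose rate has exponents free of $d$.

**Theorem 3.3.** Suppose that the conditions of Theorem 3.1 hold, and that $Q\in\mathcal Q_r$ is given by (1) with $r$, $\theta_k$ and $\lambda_k$ fixed as $N\to\infty$. Fix $a\ge r$, and assume the following.

- The $\theta_k$ are distinct and have positive first coordinates.
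- No $\lambda_k(x'\theta_k)$ agrees almost everywhere on $\mathcal X_0$ with a polynomial of degree below $2a$.
- $T^{-1}\|f_{(k)}\|^2=1$ for each $k$.

Put $\bar\delta:=L^{(d+5)/2}\delta_{NT}(r)$. For almost every $z$, we have $P(\widehat r=r)\to1$. Moreover, after relabelling and for suitable signs $\sigma_k$,
$$\|\widehat\theta_k-\theta_k\|+T^{-1/2}\|\widehat f_{(k)}-\sigma_kf_{(k)}\|=O_P(\bar\delta).$$
If also the smallest eigenvalue of $T^{-1}F'F$ is bounded away from zero, where $F:=[f_{(1)},\dots,f_{(r)}]$, then
$$\int_{\mathcal X}\big\{\widehat\Lambda_k(x)-\sigma_k\lambda_k(x'\theta_k)\big\}^2dx=O_P(\bar\delta^2).$$

The conclusions on $r$, the indices and the factors allow perfectly collinear factors, and even $T<r$. We do not claim that the rate for $\widehat\theta_k$ is optimal.

## 4 Conclusion

For fixed $d$ and $s>1$, under Assumptions 3.1 and 3.2, the minimax rate of the single-index quantile factor model is (2) up to logarithms, for every number of factors. Convex programs attain it without knowledge of $r$ or $s$. Thus the Hermite linearization need not put the dimension into the exponent of the rate, provided that the penalty treats time, direction and degree jointly.

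The dimension still affects the constants, the logarithmic factor and the size of the programs. The exact logarithmic factor, links with $s\le1$, estimation up to the boundary of the support, and limit distributions are not treated here.

# Appendix

Section A.1 proves the main results from the lemmas in Section A.2. We write $\delta:=\delta_{NT}(r)$, so that
$$N^{-1/2}\le\delta\le N^{-s/(2s+d)}.$$
Under Assumption 3.1(iii), $L\asymp\log N$. Since $m\le N$, all matrices in Step 1 have dimensions at most $N^C$. Define
$$X_j(u):=M_j(H(u)),\qquad \Upsilon(\psi):=\sum_j2^{j/4}\|M_j(\psi)\|_*,\qquad \zeta_{it}:=\tau-1\{\epsilon_{it}<0\}.$$
By (3), $\psi'H(u)=\sum_j\langle M_j(\psi),X_j(u)\rangle$. The remainder in Knight's (1998) identity is
$$\mathcal K(\epsilon,v):=\rho_\tau(\epsilon-v)-\rho_\tau(\epsilon)+v(\tau-1\{\epsilon<0\})=\begin{cases}(v-\epsilon)_+,&\epsilon\ge0,\\(\epsilon-v)_+,&\epsilon<0.\end{cases}$$

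## A.1 Proof of the Main Results

### Proof of Theorem 3.1

By (5), the loss is bounded. Since $\delta^2\ge1/N$, we may assume that $N$ is large and discard events of probability $O(1/N)$.

*(a) A basic inequality.* Fix a cell, and take $m$, $\Psi^*$ and $r^*$ from Lemma A.5. As $\delta\le B$, the point $\Psi^*$ is feasible. For feasible $\Psi$, put
$$\Delta:=\Psi-\Psi^*,\qquad \Delta_t(u):=(\psi_t-\psi_t^*)'H(u),\qquad e_t(u):=\psi_t^{*\prime}H(u)-Q_t(x_0+u/R).$$
On $\mathbb B$ we have $|\Delta_t|\le6B$ and $|e_t|\le\delta$. Passing from $\Psi^*$ to $\Psi$ changes the check loss of observation $(i,t)$ by
$$-\zeta_{it}\Delta_t+\mathcal K(\epsilon_{it},e_t+\Delta_t)-\mathcal K(\epsilon_{it},e_t),$$
with all functions evaluated at $u_{it}$.

Work on the events of Lemmas A.2 and A.4. The linear terms contribute at least $-\Omega(\Delta)/4$ to $\mathcal S(\Psi)-\mathcal S(\Psi^*)$, and Lemma A.4 bounds the remainders. By Lemma A.5(i), the ridge term of period $t$ changes by at least $\frac12\int_{\mathbb B^c}\Delta_t^2\phi-C\delta^2$. Since $\sum_t\int\Delta_t^2\phi=\|\Delta\|_F^2$,
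$$\begin{aligned}\mathcal S(\Psi)-\mathcal S(\Psi^*)\ge{}& \frac{c\|\Delta\|_F^2}{R^dT}-\frac{\Omega(\Delta)}4-CL^3\delta^2\\&-\frac{CL^3}{NT\delta}\sum_t\Upsilon(\psi_t-\psi_t^*)^2+\Omega(\Psi)-\Omega(\Psi^*).\end{aligned}\tag{A.1}$$

For a matrix $A$ with row blocks $A_t$, the norm $(\sum_t\|A_t\|_*^2)^{1/2}$ equals $\|A\|_*$ when $A$ has rank one. By the singular value decomposition, it is at most $\|A\|_*$ in general. Minkowski's inequality and $\mu_j^2\ge L^4/(NT)$ then give
$$\sum_t\Upsilon(\psi_t-\psi_t^*)^2\le\Big(\sum_j2^{j/4}\|M_j(\Delta)\|_*\Big)^2\le\frac{\sqrt m\,NT}{L^4}\,\Omega(\Delta)^2. \tag{A.2}$$

Next we use the usual decomposition of the nuclear norm (Negahban and Wainwright 2011). Let $A$ have rank at most $r^*$. Write any $E$ as $E_1+E_2$, where $E_2$ is the part orthogonal to both the row and column spaces of $A$. Then $\operatorname{rank}E_1\le2r^*$ and $\|E_1\|_F\le\|E\|_F$, so
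$$\|A+E\|_*-\|A\|_*\ge\|E_2\|_*-\|E_1\|_*\ge\|E\|_*-2\sqrt{2r^*}\,\|E\|_F .$$
Lemma A.5(ii) gives $Tr^*\sum_j\mu_j^2\le CL^5\delta^2$. Summing over blocks and using the Cauchy–Schwarz inequality,
$$\Omega(\Psi)-\Omega(\Psi^*)\ge\Omega(\Delta)-CL^{5/2}\delta\,\|\Delta\|_F/\sqrt T. \tag{A.3}$$

Insert (A.2) and (A.3) into (A.1), and apply Young's inequality to the last term of (A.3). Put $\varrho:=C_1L^{5+d/2}\delta^2$ with $C_1$ large. Every feasible $\Psi$ with $\mathcal S(\Psi)\le\mathcal S(\Psi^*)$ then satisfies
$$\frac{c\|\Delta\|_F^2}{R^dT}+\frac34\Omega(\Delta)\le\frac\varrho4+\frac{C\sqrt m}{\delta}\,\Omega(\Delta)^2. \tag{A.4}$$

*(b) Localization.* Because $s>1$,
$$\sqrt m\,\varrho/\delta\le CL^{5+d/2}\delta^{1-1/s}\to0$$
uniformly in $r$. Hence, if in addition $\Omega(\Delta)\le\varrho$, the last term of (A.4) is at most $\Omega(\Delta)/4$. It follows that
$$\Omega(\Delta)\le\varrho/2,\qquad \|\Delta\|_F^2/T\le CL^{d+5}\delta^2. \tag{A.5}$$

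We remove the extra condition by convexity, as in Bühlmann and van de Geer (2011). Suppose that $\Omega(\widehat\Psi-\Psi^*)>\varrho$. The segment from $\Psi^*$ to $\widehat\Psi$ then contains a feasible point with $\Omega(\Delta)=\varrho$ and $\mathcal S(\Psi)\le\mathcal S(\Psi^*)$, contradicting (A.5). So (A.5) holds for $\widehat\Psi$.

The cell maps into $\{\|u\|\le1\}$, where $\phi\ge c$. Its contribution to $\|\widehat Q^{(m)}-Q\|_{\mathcal X}^2$ is therefore at most $CR^{-d}L^{d+5}\delta^2$. There are $O(R^d)$ cells, each with failure probability $O(N^{-2})$. Thus, with probability $1-O(1/N)$,
$$\|\widehat Q^{(m)}-Q\|_{\mathcal X}^2\le CL^{d+5}\delta^2. \tag{A.6}$$

*(c) Selection.* Condition on the assets $i\le N/2$. For a candidate $\widetilde Q$ and $i>N/2$, let
$$U_i:=\frac1T\sum_t1\{x_{it}\in\mathcal X\}\big\{\rho_\tau(y_{it}-\widetilde Q_t(x_{it}))-\rho_\tau(\epsilon_{it})\big\}.$$
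These variables are independent and bounded by $5B$. Assumption 3.2(ii) gives $E\{\mathcal K(\epsilon_{it},v)\mid x_{it}\}\asymp v^2$ for $|v|\le5B$. With Assumptions 3.1(ii) and 3.2(i), it follows that $EU_i\asymp\|\widetilde Q-Q\|_{\mathcal X}^2$. The Lipschitz property of $\rho_\tau$ and Jensen's inequality give $EU_i^2\le C\,EU_i$.

By Bernstein's inequality, the average $\bar U$ satisfies $|\bar U-E\bar U|\le E\bar U/2+CL/N$ for all $O(L)$ candidates, with probability $1-O(1/N)$. Hence
$$\|\widehat Q-Q\|^2_{\mathcal X}\le C\min_m\|\widehat Q^{(m)}-Q\|_{\mathcal X}^2+CL/N.$$
Together with (A.6), this proves the theorem. ∎

### Proof of Theorem 3.2

Since $\delta_{NT}(r)=\delta_{NT}(\infty)$ for $r\ge N$, we may take $r$ finite. Choose positive integers $\omega\le2NT$ and $G\le T$, and a subset $\Xi$ of size $p$ of the set $\Xi_\omega$ in Lemma A.6. Divide the periods into $G$ groups of size at least $T/(2G)$, and let $g(t)$ be the group of $t$. For a sign array $\sigma\in\{\pm1\}^{Gp}$, put
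$$Q^\sigma_t(x):=\alpha\sum_{\xi\in\Xi}\sigma_{g(t),\xi}\cos(\xi'x),\qquad \alpha^2:=\frac{c_*}{pL}\min\Big\{\frac{Gp}{NT},\ \omega^{-2s}\Big\}.$$

The cosine sums have period $O(\omega)$ in each coordinate and gradients bounded by $Cp\omega$. Apply Hoeffding's inequality to uniformly random signs on a grid of $(NT)^C$ points. It shows that at least half of the arrays satisfy
$$\max_t\|Q_t^\sigma\|_\infty^2\le C\alpha^2pL.$$
Call these arrays good. The frequencies have norm $O(\omega)$, so Bernstein's inequality for band-limited functions bounds the Hölder norm by $C\omega^s\|Q_t^\sigma\|_\infty$. For good arrays and small $c_*$, this is at most $B$.

A Hamming ball of radius $Gp/4$ contains at most a fraction $e^{-Gp/8}$ of all arrays. Hence there are at least $e^{Gp/8}/2$ good arrays at mutual distance at least $Gp/4$. By Lemma A.6, any two of them satisfy
$$\|Q^\sigma-Q^{\sigma'}\|_{\mathcal X}^2\ge c\alpha^2p.$$
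The Kullback–Leibler divergence between their data distributions is at most $CNT\alpha^2pL\le Cc_*Gp$.

If $Gp$ exceeds a large absolute constant, apply Fano's inequality. Otherwise apply Le Cam's two-point bound to a good pair $\pm\sigma$. For small $c_*$, the maximal risk of any estimator over these surfaces is at least
$$\frac cL\min\Big\{\frac{Gp}{NT},\ \omega^{-2s}\Big\}. \tag{A.7}$$

We make two choices for which the surfaces belong to $\mathcal Q_r$.

First take $G=T$, $\omega=\lceil N^{1/(2s+d)}\rceil$ and $p=\min\{r,\omega^d\}$. Each cosine is one loading. Then (A.7) is at least
$$cL^{-1}\min\{r/N,\ N^{-2s/(2s+d)}\}.$$

Second take
$$\omega=\big\lceil\max\{(NT/r)^{1/(2s+1)},N^{1/(2s+d)}\}\big\rceil,\qquad l=\min\{r,\omega^{d-1}\},\qquad G=\min\{T,\lfloor r/l\rfloor\}.$$
Let $\Xi$ consist of all frequencies on $l$ of the lines in Lemma A.6, so that $p=l\omega$. Each pair of a line and a group gives one term of (1), whose factor is the group indicator. There are $Gl\le r$ such terms. Moreover,
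$$Gp\ge\tfrac12\min\{r\omega,T\omega^d\}\ge\tfrac12NT\omega^{-2s}.$$
So (A.7) is at least
$$cL^{-1}\min\big\{(r/(NT))^{2s/(2s+1)},\ N^{-2s/(2s+d)}\big\}.$$
The larger of the two bounds is at least a constant times $L^{-1}\delta^2$. ∎

### Proof of Proposition 3.1

Take $\omega=\lceil(8NT)^{1/d}\rceil$ and $Q_t(x)=c\,\omega^{-s}\cos(\xi'x)$ with $\xi\in\Xi_\omega$. These surfaces lie in $\mathcal Q_1$ for small $c$.

Given the characteristics, let $\Pi$ be the projection in $L^2(\chi_0)$ onto the estimator's space. By Lemma A.6, the squared norms of the projected cosines sum to at most $\frac34NT$, while each cosine has squared norm at least $1/4$. The average squared distance of the $\omega^d$ cosines from the range of $\Pi$ is therefore at least $1/8$. Take expectations and use the boundedness of $\chi_0$. ∎

### Proof of Theorem 3.3

Define $\gamma_t$ and $W$ as in Step 3, with $Q$ in place of $\widehat Q$. By (3), the Cauchy–Schwarz inequality and Theorem 3.1,
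$$\|\widehat W-W\|_F^2=\frac1T\sum_t\|\widehat\gamma_t-\gamma_t\|^2=O_P(\bar\delta^2). \tag{A.8}$$

A derivative of a test function in a direction orthogonal to $\theta_k$ integrates to zero against $\lambda_k(x'\theta_k)$. Consequently,
$$\gamma_t=\sum_kf_{t(k)}\beta_k\,v_{2a}(\theta_k),\qquad \beta_k:=\int\lambda_k(x'\theta_k)\,(\theta_k'\nabla)^{2a}\chi(x)\,dx .$$
As a function of $z$, $\beta_k$ is the Laplace transform of the compactly supported distribution $\chi_0\,(\theta_k'\nabla)^{2a}\{\lambda_k(x'\theta_k)\}$. This distribution is nonzero by the assumption on $\lambda_k$. So $\beta_k$ is analytic in $z$ and not identically zero. For almost every $z$, all $\beta_k$ are therefore nonzero and the numbers $z'\theta_k/\theta_{k(1)}$ are distinct. Fix such a $z$.

The matrix $V_b:=[v_b(\theta_1),\dots,v_b(\theta_r)]$ has full column rank for $b\ge r-1$. Indeed, for each $k$ there is a product of $b$ linear forms that vanishes at every other $\theta_l$ but not at $\theta_k$.

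By (3), $W=V_a\operatorname{diag}(\beta_k)Y'$, where $Y$ has columns $T^{-1/2}f_{(k)}\otimes v_a(\theta_k)$. For $\alpha\in\mathbb R^r$,
$$\|Y\alpha\|^2=\frac1T\sum_t\Big\|\sum_k\alpha_kf_{t(k)}v_a(\theta_k)\Big\|^2\ge\frac cT\sum_{t,k}\alpha_k^2f_{t(k)}^2=c\|\alpha\|^2 .$$
Thus $W$ has the fixed column space of $V_a$, and its $r$ nonzero singular values are bounded away from zero. Since $\bar\delta\log N\to0$, (A.8) and Weyl's inequality give $P(\widehat r=r)\to1$. By Wedin's theorem, the column space of $\widehat U$ is within $O_P(\bar\delta)$ of that of $V_a$.

By (3), $S_jv_a(\theta)=\theta_{(j)}v_{a-1}(\theta)$. For any basis $U=V_aA$ of the true space,
$$(S_1U)^+S_jU=A^{-1}\operatorname{diag}(\theta_{k(j)}/\theta_{k(1)})\,A .$$
So Step 3 returns the $\theta_k$ exactly when given this space. Up to labels, its output depends only on the space. The dependence is smooth near the true space, because the eigenvalues $z'\theta_k/\theta_{k(1)}$ are real and simple. Hence $\|\widehat\theta_k-\theta_k\|=O_P(\bar\delta)$.

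Since $V_{2a}$ has full column rank, the regression coefficients of $\widehat\gamma_t$ differ from $(\beta_kf_{t(k)})_k$ by $O_P(\bar\delta)$ in root mean square. Rescaling gives the claim for the factors, with $\sigma_k=\operatorname{sign}\beta_k$.

Finally, suppose that $T^{-1}F'F$ is uniformly nonsingular. The pseudoinverse is then uniformly Lipschitz near $T^{-1/2}F$, so after matching signs $\|(T^{-1/2}\widehat F)^+-(T^{-1/2}F)^+\|=O_P(\bar\delta)$. The claim for the loadings follows from this bound and Theorem 3.1. ∎

## A.2 Preliminary Lemmas

The first lemma is the reason that $d$ leaves the exponent.

**Lemma A.1.** For all $j\ge0$ and $u\in\mathbb R^d$:

(i) $\phi(u)\|X_j(u)\|^2\le C(1+\|u\|)^2\,2^{j/2}$.

(ii) $\big\|\int X_j'X_j\,\phi\big\|\le2^{d-1}$.

*Proof.* Both claims are immediate for $X_0(u)=(1,u')$. Let $j\ge1$, $\ell\in\mathcal L_j$, $a=a_j$ and $b=\ell-a$. Then $\ell/4\le a\le b$.

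(ii) By orthonormality of the $\mathcal H_{\mathbf p}$, the matrix is diagonal. Its entry at $(\ell,\mathbf q)$ is
$$\binom\ell a^{-1}\sum_{|\mathbf p|=a}\binom{\mathbf p+\mathbf q}{\mathbf p}=\binom{\ell+d-1}{a}\Big/\binom\ell a=\frac{D_\ell}{D_b}\le2^{d-1}.$$
Here the sum is the coefficient of $y^a$ in $(1-y)^{-b-d}$.

(i) We first prove a local bound of a known type (see Koch and Tataru 2005). For every unit vector $A\in\mathbb R^{D_k}$ and every $\varrho>0$,
$$\int_{\|u\|\le\varrho}(A'H_k)^2\phi\le\frac{C\varrho}{\sqrt{k+1}}. \tag{A.9}$$

In one dimension, $g:=h_k\sqrt\phi$ solves $g''+(k+\frac12-\frac{v^2}4)g=0$. The function $g'^2+(k+\frac12-\frac{v^2}4)g^2$ has derivative $-vg^2/2$, so it is largest at zero. Its value there is at most $C\sqrt{k+1}$, because $h_k'=\sqrt k\,h_{k-1}$ and $h_k(0)^2$ equals $2^{-k}\binom k{k/2}$ for even $k$ and zero for odd $k$. Thus $g^2\le C/\sqrt{k+1}$ on $v^2\le2k+1$. This proves (A.9) for $\varrho^2\le2k+1$, and the bound is trivial for larger $\varrho$.

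In $d$ dimensions, split $A$ into $d$ parts according to the first coordinate $\nu$ at which $p_\nu$ is maximal. In part $\nu$ we have $p_\nu\ge k/d$. For that part, enlarge the ball to the slab $|u_\nu|\le\varrho$. Distinct multi-indices of the same total degree differ outside coordinate $\nu$, so the cross terms integrate to zero over the slab. The one-dimensional bound and the triangle inequality give (A.9).

Now put $\alpha:=\sqrt{a/\ell}$ and $\beta:=\sqrt{b/\ell}$, and let $Z\sim N(0,I_d)$. For $|\mathbf p|=a$ and $|\mathbf q|=b$,
$$E\big[\mathcal H_{\mathbf p}(\alpha u+\beta Z)\,\mathcal H_{\mathbf q}(\beta u-\alpha Z)\big]=\alpha^a\beta^b\binom{\mathbf p+\mathbf q}{\mathbf p}^{1/2}\mathcal H_{\mathbf p+\mathbf q}(u). \tag{A.10}$$
To see this, let $\mathcal E(y,u):=e^{y'u-\|y\|^2/2}=\sum_{\mathbf p}y^{\mathbf p}\mathcal H_{\mathbf p}(u)/\sqrt{\mathbf p!}$, and compare coefficients in
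$$E\big[\mathcal E(y_1,\alpha u+\beta Z)\,\mathcal E(y_2,\beta u-\alpha Z)\big]=\mathcal E(\alpha y_1+\beta y_2,u).$$

For unit vectors $A_1,A_2$, let $g_1:=(A_1'H_a)\sqrt\phi$ and $g_2:=(A_2'H_b)\sqrt\phi$. Let $\pi_\ell:=\binom\ell a\alpha^{2a}\beta^{2b}$. Since $\phi(\alpha u+\beta z)\phi(\beta u-\alpha z)=\phi(u)\phi(z)$, (A.10) gives
$$\sqrt{\phi(u)}\,A_1'\mathrm{Cat}_a(H_\ell(u))A_2=\pi_\ell^{-1/2}\int g_1(\alpha u+\beta z)\,g_2(\beta u-\alpha z)\sqrt{\phi(z)}\,dz .$$

Both $\alpha$ and $\beta$ are at least $1/2$. By (A.9) and a change of variables,
$$\int_{\|z\|\le\varrho}g_1(\alpha u+\beta z)^2dz\le C(\|u\|+\varrho)\,\ell^{-1/2}.$$
Summing over unit shells in $z$ yields
$$\int g_1(\alpha u+\beta z)^2\sqrt{\phi(z)}\,dz\le C(1+\|u\|)\,\ell^{-1/2},$$
and the same bound holds for $g_2(\beta u-\alpha z)$. Stirling's formula gives $\pi_\ell\ge c\,\ell^{-1/2}$. The Cauchy–Schwarz inequality now shows that
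$$\phi(u)\,\|\mathrm{Cat}_a(H_\ell(u))\|^2\le C(1+\|u\|)^2\ell^{-1/2}.$$
Finally, $\|X_j(u)\|^2\le\sum_{\ell\in\mathcal L_j}\|\mathrm{Cat}_a(H_\ell(u))\|^2$, which proves (i). ∎

In Lemmas A.2 to A.4, the cell and $m\le N$ are fixed, Assumptions 3.1 and 3.2 hold, and $N$ is large. Sums over $i$ run over $i\le N/2$.

**Lemma A.2.** With probability $1-O(N^{-2})$, for all $\Psi$,
$$\Big|\frac1{NT}\sum_{i,t}\zeta_{it}w_{it}\,\psi_t'H(u_{it})\Big|\le\frac{\Omega(\Psi)}4 .$$

*Proof.* We use two published inequalities.

- *Matrix Chernoff* (Tropp 2012, Theorem 1.1). Let $Y_i$ be independent positive semidefinite $D\times D$ matrices with $\|Y_i\|\le K$ and $\|\sum EY_i\|\le\mu$. Then $P(\|\sum Y_i\|\ge v)\le D(e\mu/v)^{v/K}$ for $v\ge e\mu$.
- *Matrix Freedman* (Tropp 2011, Corollary 1.3). Consider a $D_1\times D_2$ martingale started at zero, with increments of norm at most $K$. The probability that its norm reaches $v$ while both predictable quadratic variations have norm at most $\sigma^2$ is at most $(D_1+D_2)\exp\{-v^2/(2\sigma^2+2Kv/3)\}$.

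Let $\iota_t$ be the $t$th unit vector in $\mathbb R^T$. The double sum equals $\sum_j\langle M_j(\Psi),Z_j\rangle$, where
$$Z_j:=\sum_{i,t}\zeta_{it}w_{it}\,\iota_t\otimes X_j(u_{it}).$$
Order the terms by asset and then by time, revealing $x_{it}$ before $y_{it}$. By Assumptions 3.1(i) and 3.2(i), they are martingale differences.

By Lemma A.1(i), each increment has norm at most $C2^{j/4}$. One quadratic variation is block diagonal in $t$, so its norm is at most $CN2^{j/2}$. The other is dominated by $\sum_iY_i$, where
$$Y_i:=\sum_tw_{it}^2X_j(u_{it})'X_j(u_{it}).$$
The $Y_i$ are independent, with $\|Y_i\|\le CT2^{j/2}\le CNT$. Lemma A.1(ii) and Assumption 3.1(ii) give $\|\sum_iEY_i\|\le CNT$.

The Chernoff bound yields $\|\sum_iY_i\|\le CNTL$, and the Freedman bound then yields
$$\|Z_j\|\le CL\{N(T+2^{j/2})\}^{1/2}.$$
These hold for all $j$ with probability $1-O(N^{-2})$. For large $N$, the right side is at most $NT\mu_j/4$. Duality of the nuclear and spectral norms completes the proof. ∎

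The next lemma bounds a covering number by counting the corrections made by a sequential fit, an idea taken from Zhang (2002). Here and below we use the classical inequality $|h_k(v)|\le e^{v^2/4}$.

**Lemma A.3.** For $\eta\in[1/N,1]$, the set $\{\sqrt w\,\psi'H:\Upsilon(\psi)\le1\}$ has an $\eta$-net in the supremum norm with at most $\exp(CL^3/\eta^2)$ elements.

*Proof.* Form the block-diagonal matrices
$$A:=\operatorname{diag}_j\{2^{j/4}M_j(\psi)\},\qquad Y(u):=\operatorname{diag}_j\{2^{-j/4}\sqrt{w(u)}\,X_j(u)\}.$$
Then $\sqrt w\,\psi'H=\langle A,Y\rangle$ and $\|A\|_*\le1$. Lemma A.1(i) gives $\|Y(u)\|\le CR$. The bounds on $h_k$ and $h_k'=\sqrt k\,h_{k-1}$ show that $Y$ is Lipschitz on $\mathbb B$ with constant $N^C$. Choose a grid of at most $N^C$ points of $\mathbb B$ such that every $Y(u)$, $u\in\mathbb B$, is within $1/(8N)$ of a grid value in spectral norm.

Let $D$ be the smaller dimension of $A$, let $p:=1+1/\log(D+2)$, and let $\|\cdot\|_p$ be the Schatten norm. Then $\|\cdot\|_p\le\|\cdot\|_*\le e\|\cdot\|_p$. Ball, Carlen and Lieb (1994) show that, for $1\le p\le2$,
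$$\tfrac12\big(\|E_1+E_2\|_p^2+\|E_1-E_2\|_p^2\big)\ge\|E_1\|_p^2+(p-1)\|E_2\|_p^2. \tag{A.11}$$

Divide $\mathbb R$ into closed intervals of length $\eta/4$. Start with no constraints and $A_0=0$. Suppose that $|\langle A_k-A,Y(u)\rangle|>\eta/2$ at some grid point $u$. Add the constraint that $\langle\cdot,Y(u)\rangle$ lie in an interval of the division that contains $\langle A,Y(u)\rangle$. Let $A_{k+1}$ be the unique matrix of least Schatten norm satisfying all constraints so far.

The matrix $A$ satisfies every constraint, so $\|A_k\|_p\le1$. The new constraint forces $|\langle A_{k+1}-A_k,Y(u)\rangle|\ge\eta/4$, and hence $\|A_{k+1}-A_k\|_p\ge c\eta/R$. The midpoint of $A_k$ and $A_{k+1}$ satisfies the old constraints, so its norm is at least $\|A_k\|_p$. By (A.11),
$$\|A_{k+1}\|_p^2-\|A_k\|_p^2\ge\tfrac{p-1}2\|A_{k+1}-A_k\|_p^2\ge c\eta^2/L^2 .$$
The procedure therefore stops within $CL^2/\eta^2$ steps.

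At that point the error is at most $\eta/2$ on the grid. Since $\|A_k-A\|_*\le e+1$, it is at most $\eta$ everywhere. The output is determined by the list of constraints, and there are at most $N^C$ choices for each constraint. ∎

The next lemma gives curvature of the check loss one period at a time. This is why no mixing condition is needed.

**Lemma A.4.** With probability $1-O(N^{-2})$, the following holds for all $t$, all $\psi$ such that $q:=\psi'H$ satisfies $|q|\le6B$ on $\mathbb B$, and all numbers $e_i$ with $|e_i|\le\delta$:
$$\frac1N\sum_iw_{it}\big\{\mathcal K(\epsilon_{it},e_i+q(u_{it}))-\mathcal K(\epsilon_{it},e_i)\big\}\ge\frac c{R^d}\int_{\mathbb B}q^2\phi-CL^3\delta^2-\frac{CL^3\,\Upsilon(\psi)^2}{N\delta}.$$

*Proof.* We suppress $t$. A sum $S$ of independent $[0,1]$-valued variables satisfies
$$P(S\le ES/2-v)\le e^{-v},\qquad P(S\ge2ES+v)\le e^{-v}. \tag{A.12}$$
Since $\mathcal K(\epsilon,e_i)\le\delta\,1\{|\epsilon|\le\delta\}$, (A.12) gives $N^{-1}\sum_iw_i\mathcal K(\epsilon_i,e_i)\le CL\delta^2$ for all $t$, with the required probability.

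Put $\tilde q:=\sqrt w\,q$. For $\sigma=\pm1$ and scales $\kappa\in\{\delta,2\delta,4\delta,\dots\}$ not exceeding $2B$, define
$$S(\kappa,\sigma):=\sum_i\sqrt{w_i}\;1\{0<\sigma\sqrt{w_i}\,\epsilon_i\le\kappa\}\,1\{\sigma\tilde q(u_i)\ge3\kappa\}.$$
An observation contributes for at most one sign. If $\kappa^*$ is the largest scale at which it contributes, then
$$\sqrt{w_i}\,\mathcal K(\epsilon_i,e_i+q(u_i))\ge3\kappa^*-\delta-\kappa^*\ge\kappa^*,$$
while the scales at which it contributes sum to at most $2\kappa^*$. Therefore
$$\sum_iw_i\mathcal K(\epsilon_i,e_i+q(u_i))\ge\frac12\sum_{\kappa,\sigma}\kappa\,S(\kappa,\sigma). \tag{A.13}$$

Fix $\kappa$ and a power of two $k\in[1,N]$. By Lemma A.3, the functions $\tilde q$ with $\Upsilon(\psi)\le k\kappa$ have a deterministic $\kappa$-net of size at most $\exp(CL^3k^2)$. If $g$ is a net element within $\kappa$ of $\tilde q$, then
$$\{\sigma\tilde q\ge5\kappa\}\subset\{\sigma g\ge4\kappa\}\subset\{\sigma\tilde q\ge3\kappa\}.$$
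Let $S_g$ be the sum $S(\kappa,\sigma)$ with the middle event in place of the last. Then $S(\kappa,\sigma)\ge S_g$.

On the first event, $\kappa/\sqrt w\le6B/5$. There Assumption 3.2(ii) gives
$$P(0<\sigma\sqrt{w_i}\,\epsilon_i\le\kappa\mid u_i)\ge c\kappa/\sqrt{w_i}.$$
The density of $u_i$ on $\mathbb B$ is at least $c_1R^{-d}$. Hence
$$ES_g\ge cN\kappa R^{-d}\operatorname{vol}\{u\in\mathbb B:\sigma\tilde q(u)\ge5\kappa\}.$$

Apply (A.12) with $v=C'L^3k^2$ and $C'$ large. Take a union bound over $g$, $k$, $\kappa$, $\sigma$ and $t$. For a given $\psi$, use the smallest admissible $k$. With probability $1-O(N^{-2})$,
$$S(\kappa,\sigma)\ge cN\kappa R^{-d}\operatorname{vol}\{u\in\mathbb B:\sigma\tilde q(u)\ge5\kappa\}-CL^3\Big(1+\frac{\Upsilon(\psi)^2}{\kappa^2}\Big) \tag{A.14}$$
whenever $\Upsilon(\psi)\le N\kappa/2$. For larger $\Upsilon(\psi)$ the right side is negative, so (A.14) still holds.

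Insert (A.14) into (A.13) and divide by $N$. For $|v|\le6B$,
$$\sum_\kappa\kappa^2\,1\{|v|\ge5\kappa\}\ge\frac{v^2}{100}-\delta^2 .$$
Also $\sum_\kappa\kappa\le4B$, $\sum_\kappa\kappa^{-1}\le2/\delta$ and $1/N\le\delta^2$. Since $w$ is a constant multiple of $\phi$ on $\mathbb B$, the claim follows. ∎

**Lemma A.5.** Let $Q\in\mathcal Q_r$, let $T\le N^{c_0}$, and let $N$ be large. There is a power of two $m\le\min\{N,C\delta^{-2/s}\}$ with the following property. For every cell there are a nonrandom $\Psi^*$ and an integer $r^*$ such that:

(i) For all $t$, $\sup_{u\in\mathbb B}|\psi_t^{*\prime}H(u)-Q_t(x_0+u/R)|\le\delta$ and $\int_{\mathbb B^c}(\psi_t^{*\prime}H)^2\phi\le C\delta^2$.

(ii) $\operatorname{rank}M_j(\Psi^*)\le r^*$ for all $j$, and $r^*(T+\sqrt m)/(NT)\le C\delta^2$.

*Proof.* Translate so that $x_0=0$. Put $\omega:=C_0\delta^{-1/s}$ with $C_0$ large, and let $m$ be the least power of two above $4ed^2\omega^2$. Then $\omega\ge N^{1/(2s+d)}$ and $m\le CN^{1/s}\le N$. Markov's inequality applied to $e^{\|u\|^2/4}$ gives
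$$\int_{\|u\|>kR}\phi\le C(NT)^{-k^2},\qquad k\ge1. \tag{A.15}$$

We construct surfaces $g_t$ of the form (1), with bounded links and $r^*$ factors, such that
$$\sup_{\|x\|\le1}|g_t-Q_t|\le\frac\delta2,\qquad \|\partial^{\mathbf p}g_t\|_\infty\le N^C\omega^{|\mathbf p|}\ \text{ for all }\mathbf p,\qquad \int_{\mathbb B^c}g_t(u/R)^2\phi(u)\,du\le\frac CN. \tag{A.16}$$

Let $K$ be a real Schwartz function whose Fourier transform equals one near zero and vanishes outside the unit ball. Put $K_\omega:=\omega^dK(\omega\,\cdot)$. For a function $g$ of Hölder norm $O(1)$, the Jackson and Bernstein inequalities give
$$\|K_\omega*g-g\|_\infty\le C\omega^{-s},\qquad \|\partial^{\mathbf p}(K_\omega*g)\|_\infty\le C\omega^{|\mathbf p|}.$$
We choose $C_0$ so that the first bound is at most $\delta/4$ in both cases below.

*Case 1: the minimum in (2) is its first term.* Take $g_t:=K_\omega*Q_t$. Convolution maps a function of $x'\theta$ to a function of $x'\theta$, so we may take $r^*=r$. The $g_t$ are uniformly bounded, so (A.16) follows from the bounds above and (A.15). Finally, $r/N\le\delta^2$ and $r/(NT)\le\delta^{2+1/s}$, which gives the inequality in (ii).

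*Case 2: $\delta^2=N^{-2s/(2s+d)}$.* Here $\omega^d\le CN\delta^2$. It suffices to achieve $r^*\le C\omega^{d-1}\min\{T,\omega\}$.

Multiply $Q_t$ by a smooth cutoff that equals one on the unit ball and is supported in the ball of radius two. Extend the product $2\pi$-periodically and convolve with $K_\omega$. The result is a uniformly bounded trigonometric polynomial with $O(\omega^d)$ frequencies, all of norm at most $\omega$. It satisfies (A.16) and has the form (1) with $O(\omega^d)$ factors. This settles the case $T\ge\omega$.

If $T<\omega$, we reduce the number of directions. Let $k:=\lceil6e\omega\rceil$. The polynomials of degree at most $k$ on the unit sphere form a space of dimension $n_k\le C\omega^{d-1}$. Choose points $\eta_1,\dots,\eta_{n_k}$ on the sphere that maximize the absolute interpolation determinant. Their Lagrange functions $l_\nu$ satisfy $|l_\nu|\le1$.

In the trigonometric polynomial, replace each wave $e^{\mathrm i\varrho\theta'x}$, where $\|\theta\|=1$ and $0\le\varrho\le\omega$, by
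$$\sum_\nu l_\nu(\theta)\,e^{\mathrm i\varrho\eta_\nu'x}.$$
Let $g_t$ be the real part of the result. Interpolation reproduces the Taylor terms of degree at most $k$. For $\|x\|\le3$, each wave therefore changes by at most
$$(1+n_k)\frac{(3\omega)^{k+1}}{(k+1)!}\le(1+n_k)2^{-k}.$$
This is smaller than any negative power of $N$. On all of $\mathbb R^d$,
$$|\partial^{\mathbf p}g_t|\le C\omega^dn_k\,\omega^{|\mathbf p|}\le CN^2\omega^{|\mathbf p|}.$$
Applying (A.15) at radii $R$ and $3R$ proves (A.16). Each $g_t$ is a sum of functions of the $n_k$ indices $x'\eta_\nu$. With period indicators as factors, we may take $r^*=Tn_k$.

*Truncation.* Let $g_{t,\mathbf p}$ be the Hermite coefficients of $u\mapsto g_t(u/R)$, and let $\psi_t^*$ hold those of degree below $m$. The rank bound follows from (4).

Gaussian integration by parts and (A.16) give $|g_{t,\mathbf p}|\le N^C\omega^{|\mathbf p|}/\sqrt{\mathbf p!}$. We have $\sum_{|\mathbf p|=\ell}1/\mathbf p!=d^\ell/\ell!$ and $D_\ell\le d^\ell$. Hence, for $\ell\ge m$,
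$$\sum_{|\mathbf p|=\ell}|g_{t,\mathbf p}|\le\frac{N^C(d\omega)^\ell}{\sqrt{\ell!}}\le N^C2^{-\ell}.$$
On $\mathbb B$, $|\mathcal H_{\mathbf p}(u)|\le e^{R^2/4}=NT$. The truncation error is therefore at most $N^C2^{-m}$, both uniformly on $\mathbb B$ and in $L^2(\phi)$. This is below $\delta/2$ for large $N$, and (i) follows from (A.16). ∎

**Lemma A.6.** There is a constant $A$ with the following property. For every integer $\omega\ge1$, let
$$\Xi_\omega:=\big\{Ak\,(1,\nu'/\omega)':\ k\in\{\omega+1,\dots,2\omega\},\ \nu\in\{1,\dots,\omega\}^{d-1}\big\}.$$
This set consists of $\omega$ frequencies on each of $\omega^{d-1}$ lines through the origin, all of norm $O(\omega)$. The functions $\cos(\xi'x)$, $\xi\in\Xi_\omega$, have period $2\pi\omega/A$ in each coordinate. Their Gram matrix in $L^2(\chi_0)$ has eigenvalues in $[1/4,3/4]$.

*Proof.* Only the last claim needs an argument. The points of $\Xi_\omega\cup(-\Xi_\omega)$ are at mutual distance at least $A$. The Gram entries are
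$$\tfrac12\operatorname{Re}\{\widehat\chi_0(\xi_1-\xi_2)+\widehat\chi_0(\xi_1+\xi_2)\},$$
where the Fourier transform satisfies $\widehat\chi_0(0)=1$ and $|\widehat\chi_0(\xi)|\le C\|\xi\|^{-d-1}$. Summing over a separated set, the absolute row sums of the Gram matrix minus $I/2$ are at most $CA^{-d-1}$. For large $A$, Gershgorin's theorem gives the claim. ∎
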